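# The Best and the Worst Batch Size in Online Caching with Predictions and Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache of size $C$ is updated once every $m$ requests. Before each update it receives a prediction of the coming batch, and it pays $D$ for every file it fetches. We ask how the best possible regret depends on $m$.

For every $D>1/2$ and every long horizon $T$, we determine the minimax regret up to absolute constants. The answer is a function of the batch size, the cache size, the catalog size, the switching cost and the fraction $\varepsilon$ of mispredicted requests.

The dependence on $m$ is not monotone. With exact predictions and $D<1$, the regret first grows linearly in $m$, is largest when $m$ is comparable to $C$, and then decreases like $m^{-1/2}$ up to a logarithm that we also determine. For $D\ge1$, batching improves the order of the regret exactly when $\varepsilon\ll1/C$. The best batch size is then about $D\sqrt{C/\varepsilon}$.

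# Chapter 1. Introduction

An online caching policy chooses which files to store before the requests arrive. Its regret is the reward it loses against the best static cache in hindsight. Practical policies use predictions, pay for their fetches, and update only after a batch of requests. Zhang's thesis [1] brings these three features together in its analysis of Optimistic Follow the Perturbed Leader (OFTPL).

## 1.1 Batch Size Problem

In this model the batch size has two opposite effects. A longer batch freezes the cache for longer, but its prediction tells the policy more about whether a fetch will repay its cost.

The thesis studies $m$ through upper bounds. Ignoring logarithms, its Theorem 3.4 states a bound of order $\sqrt{(1+D)CmT}$. For exact predictions, the same calculation gives order $\sqrt{DCT}$ for every $m$. Its Lemma 3.7 selects a batch size by minimizing the bound in a Poisson model.

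Upper bounds cannot tell whether one batch size is really better than another. We therefore ask: **which batch size makes the problem itself easiest, and which makes it hardest?**

## 1.2 Related Works

Paschos et al. [2] and Bhattacharjee et al. [3] established the order $\sqrt{CT}$ for caching without predictions. Mukhopadhyay and Sinha [4] included switching costs and obtained order $\sqrt{(1+D)CT}\,\ln^{1/4}(N/C)$ for a catalog of $N$ files. Si Salem et al. [5] studied batches without predictions.

Mhaisen et al. [6] proved matching bounds in terms of the prediction error when fetches are free. Faticanti and Neglia [7] studied optimistic caching with batches, also with free fetches. We know of no earlier tight bound that combines predictions, batches and switching costs.

Learning with movement costs is also connected to competitive analysis and dynamic regret [8, 9, 10]. Our benchmark is the static one of [1].

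Our proofs borrow several ideas:

- The smoothed potential comes from [11], and exponential perturbations for small losses from [12].
- Decomposing a move into level sets is standard. It is used for a related Laplacian in [13].
- Combining paging rules through an experts algorithm appears in [8, 9].
- Keeping $C-1$ popular files and one spare slot goes back to [14].
- The lower bounds use the pairing of files from [3] and a Markov variant of the repeated losses used for switching lower bounds [15]. They also use the shadow prices of markets with transaction costs [16].

## 1.3 Contribution

Let $D>1/2$, and define

$$\sigma=2D-1,\qquad \theta=1-D,\qquad \ell=\ln\Big(e+\min\Big\{\frac{m}{DC},\frac NC\Big\}\Big),$$

$$B(m,\varepsilon)=\varepsilon mC+\sigma C\,\min\left\{\Big(\frac{m}{\theta C}\Big)^2+\frac{\varepsilon}{\theta},\ \ 1,\ \ \frac{DC\ell}{m}\right\}.\tag{1.1}$$

The first entry of the minimum is omitted when $D\ge1$.

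1) The minimax regret has order $\sqrt{B(m,\varepsilon)\,T}$ for all large $T$. One policy attains this order without knowing $\varepsilon$ (Theorem 3.4).

2) With exact predictions and $1/2<D<1$, intermediate batch sizes are the worst:

| Batch size | Order of the minimax regret |
|---|---|
| $m\le\theta C$ | $(m/\theta)\sqrt{\sigma T/C}$ |
| $\theta C\le m\le C$ | $\sqrt{\sigma CT}$ |
| $m\ge C$ | $C\sqrt{\sigma\ell T/m}$ |

For fixed $D$, the first row improves the order $\sqrt{CT}$ by a factor $C/m$, and it decreases as the cache grows. Gaussian OFTPL with a fixed learning rate does not attain it (Lemma 3.2).

3) For $D\ge1$ we find the best batch size at every prediction accuracy (Corollary 3.1).

# Chapter 2. Online Learning Algorithms for Caching

## 2.1 System Description

We assume $C\ge2$, $N\ge2C$ and $D>1/2$.

**Cache Configuration:** The configurations are $\mathcal Y=\{y\in\{0,1\}^N:\sum_iy_i\le C\}$. The initial configuration $y_0$ is arbitrary.

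**Request:** There are $T=Km$ requests in $K$ batches. Batch $t$ is a vector $x_t$ of nonnegative integers with sum $m$. We write $X_t=x_1+\dots+x_t$.

**Prediction:** Before choosing $y_t$, the policy sees the earlier batches and a prediction $\tilde x_t$ of the same form as $x_t$. An oblivious adversary chooses requests and predictions subject to

$$\tfrac12\sum_t\|x_t-\tilde x_t\|_1\le\varepsilon T,\qquad \varepsilon\in[0,1].\tag{2.1}$$

**Regret:** Let $M(X)$ be the sum of the $C$ largest entries of $X$. The reward of batch $t$ is $q_t=\langle y_t,x_t\rangle-\frac D2\|y_t-y_{t-1}\|_1$, and

$$R_T=M(X_K)-\mathbb E\sum_{t=1}^K q_t .$$

The minimax regret $V_T(m,\varepsilon)$ is the infimum, over randomized policies, of the largest $R_T$ allowed by (2.1).

**Padding:** Any prefix can be completed with exactly predicted requests for one file of its best static cache. The benchmark then gains $m$ per batch and no policy gains more. So padding never decreases regret.

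**Notation:** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. The symbols $O$, $o$ and $\Omega$ refer to $T\to\infty$ with all other parameters fixed, uniformly over sequences.

## 2.2 Follow the Perturbed Leader

Let $\gamma_1,\dots,\gamma_N$ be i.i.d. with finite mean, distribution function $F$, and a density $f$ of bounded variation. Their law does not depend on $T$. Let $f_T$ and $F_T$ describe $\sqrt T\gamma_i$.

For $u\in\mathbb R^N$, let $y(u)$ cache the $C$ files with the largest scores $u_i+\sqrt T\gamma_i$. Define

$$\Phi(u)=\mathbb E\,M(u+\sqrt T\gamma),\qquad p(u)=\nabla\Phi(u)=\mathbb E\,y(u),\qquad d_i(u)=\partial_ip_i(u).$$

The function $\Phi$ is convex. If $\zeta_i$ is the $C$-th largest score among the files other than $i$, then

$$p_i=\mathbb E[1-F_T(\zeta_i-u_i)],\qquad d_i=\mathbb E f_T(\zeta_i-u_i)\le\|f\|_\infty/\sqrt T.\tag{2.2}$$

**Lemma 2.1.** There are symmetric weights $w_{ij}(u)\ge0$, Lipschitz in $u$ with constant $O(1/T)$, such that $d_i=\sum_{j\ne i}w_{ij}$ and

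$$v^\top\nabla^2\Phi(u)\,v=\sum_{i<j}w_{ij}(u)(v_i-v_j)^2,$$

$$\tfrac12\,\mathbb E\|y(u+v)-y(u)\|_1\le\sum_{i<j}w_{ij}(u)|v_i-v_j|+O(\|v\|_1^2/T).\tag{2.3}$$

If $v$ takes only two values, (2.3) is an equality up to its error term.

*Proof.* Let $N_{ij}(z)$ count the scores above $z$ among the files other than $i$ and $j$. Then

$$p_i=\int f_T(z-u_i)\big[\mathbb P(N_{ij}(z)\le C-2)+F_T(z-u_j)\,\mathbb P(N_{ij}(z)=C-1)\big]dz .$$

So $\partial_jp_i=-w_{ij}$, where

$$w_{ij}=\int f_T(z-u_i)f_T(z-u_j)\,\mathbb P(N_{ij}(z)=C-1)\,dz .$$

The supremum and the total variation of $f_T$ are both $O(T^{-1/2})$, which gives the Lipschitz bound. The identity $\sum_ip_i=C$ gives the diagonal of the Hessian.

Now raise all scores in a set $A$ by $c>0$. Only files of $A$ can enter the cache, and only other files can leave it. The expected number of fetches therefore equals the increase of $\sum_{i\in A}p_i$, which is

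$$c\sum_{i\in A,\,j\notin A}w_{ij}+O(c^2/T).$$

Up to a constant vector, $v$ is a sum of such moves over its upper level sets. Adding their costs proves (2.3). □

## 2.3 Experts with Few Switches

**Theorem 2.1** ([12, 17]). Consider $n$ experts and $K\ge\ln n$ rounds. Rewards lie in $[0,1]$, are fixed in advance, and are all revealed after each round. There is a randomized algorithm whose expected regret and expected number of changes of expert are both $\lesssim\sqrt{K\ln n}$.

# Chapter 3. Performance Analysis

## 3.1 OFTPL with Medium and Large Batches

> **Algorithm 1.** OFTPL with a fixed noise law (after [1, 6])
>
> Sample $\gamma$ once. In batch $t$, use $y_t=y(X_{t-1}+\tilde x_t)$.

Moving toward a correct prediction earns extra hits. The next lemma sets these hits against the switching cost. Put $\beta=2(m+2D)\varepsilon$.

**Lemma 3.1.** On the batches $t_0<t\le t_1$, from any starting configuration, Algorithm 1 has expected reward at least

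$$\Phi(X_{t_1})-\Phi(X_{t_0})-\frac\sigma2\sum_{t_0<t\le t_1}\sum_id_i(X_t)\min\{x_{t,i},2D\}-\beta\|f\|_\infty\sqrt T-O(1).$$

*Proof.* Let $e_t=\tilde x_t-x_t$ and $H=\nabla^2\Phi(X_t)$. Taylor expansion at $X_t$ gives the expected hits:

$$\langle p(X_t+e_t),x_t\rangle=\Phi(X_t)-\Phi(X_{t-1})+\tfrac12x_t^\top Hx_t+e_t^\top Hx_t+O(1/T).$$

The first update costs at most $DC$. At each later update the scores move by $x_t+e_t-e_{t-1}$, and we apply (2.3).

For any vector $e$ we have

$$\sum_{i<j}w_{ij}|e_i-e_j|\le\sum_id_i|e_i|\le\|f\|_\infty\|e\|_1/\sqrt T .$$

Also $|x_{t,i}-x_{t,j}|\le m$. By (2.1), all terms containing prediction errors therefore cost at most $\beta\|f\|_\infty\sqrt T$ in total.

With $z_{ij}=|x_{t,i}-x_{t,j}|$, the remaining loss in batch $t$ is

$$\sum_{i<j}w_{ij}\big(Dz_{ij}-\tfrac12z_{ij}^2\big)=\tfrac12\sum_{i<j}w_{ij}\,z_{ij}(2D-z_{ij}).\tag{3.1}$$

Every integer $z\ge0$ satisfies $z(2D-z)\le\sigma\min\{z,2D\}$. Moreover,

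$$\min\{z_{ij},2D\}\le\min\{x_{t,i},2D\}+\min\{x_{t,j},2D\}.$$

Summing over pairs and batches proves the lemma. □

For $D\le1/2$ the expression (3.1) is never positive, which is why we study $D>1/2$.

**Theorem 3.1.** With a suitable noise law, Algorithm 1 satisfies either chosen one of the bounds

$$R_T\le2\sqrt{C(\sigma/2+\beta)T}+O(1),\tag{3.2}$$

$$R_T\le2C\sqrt{3\sigma D\ell T/m}+2\sqrt{C\beta T}+O(1).\tag{3.3}$$

*Proof.* Both laws below are nonnegative, so $\Phi(X_K)\ge M(X_K)$.

1) Let $\gamma_i$ be uniform on $[0,\eta]$. Then $\Phi(0)\le C\eta\sqrt T$ and $\|f\|_\infty=1/\eta$. Lemma 3.1 gives

$$R_T\le\big(C\eta+(\sigma/2+\beta)/\eta\big)\sqrt T+O(1).$$

Optimizing $\eta$ proves (3.2).

2) Let $\gamma_i=\eta_1\xi_i+\eta_2U_i$ with independent summands. Here $U_i$ is uniform on $[0,1]$, and $\xi_i$ has density $e^{-s}/(1-e^{-\ell})$ on $[0,\ell]$.

Since $\ell\ge1$, the density of $\xi_i$ at $s$ is at most $\mathbb P(\xi_i>s)+2e^{-\ell}$. Conditioning on each summand in turn gives

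$$f\le(1-F+2e^{-\ell})/\eta_1,\qquad f\le1/\eta_2 .$$

By (2.2) and the definition of $\ell$,

$$\sum_id_i\min\{x_{t,i},2D\}\le\frac{2DC+2e^{-\ell}\min\{m,2DN\}}{\eta_1\sqrt T}\le\frac{6DC}{\eta_1\sqrt T}.$$

Since $\Phi(0)\le C(\ell\eta_1+\eta_2)\sqrt T$, we obtain

$$R_T\le\Big(C\ell\eta_1+\frac{3\sigma DC}{m\eta_1}+C\eta_2+\frac\beta{\eta_2}\Big)\sqrt T+O(1).$$

Optimizing both scales proves (3.3). If $\varepsilon=0$, we omit $U_i$. □

## 3.2 Small Batches with Cheap Fetches

In this section $1/2<D<1$. We first show that tuning the Gaussian noise of [1] is not enough.

**Lemma 3.2.** Let $m=1$, $\varepsilon=0$ and $\gamma_i\sim\mathcal N(0,\eta^2)$, for any fixed $\eta>0$. For large $T$, Algorithm 1 has $R_T\gtrsim\sqrt{\sigma CT}$ on some sequence.

*Proof.* Each request $i_t$ raises one score, so the calculation in Lemma 3.1 holds with equality:

$$R_T=M(X_K)-\Phi(X_K)+\Phi(0)+\frac\sigma2\sum_td_{i_t}(X_t)+O(1).$$

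Request $2C$ files cyclically during the first half, and $C$ of them cyclically during the second half. The final leaders are ahead by $\Omega(T)$, so $\Phi(X_K)-M(X_K)=o(\sqrt T)$. Taking the better file in each of $C$ pairs gives $\Phi(0)\ge C\eta\sqrt{T/\pi}$.

For $T/4\le t\le T/2$, equation (2.2) gives $d_{i_t}=(\mathbb E\varphi(G)+o(1))/(\eta\sqrt T)$. Here $\varphi$ is the standard normal density and $G$ is the median of $2C-1$ standard normal samples. Markov's inequality for the number of samples above $1$, together with symmetry, gives $\mathbb P(|G|\le1)\ge1/3$. Hence

$$R_T\gtrsim(C\eta+\sigma/\eta)\sqrt T\ge2\sqrt{\sigma CT}.\qquad\square$$

To do better, we use the fact that a fetch costs less than a miss. When many files compete for the last slots, simple prefetching rules beat every static cache by a margin linear in $T$. Put

$$k=m/\theta,\qquad q=\lceil2k\rceil,\qquad n=m+q,\qquad\delta=\varepsilon/k.$$

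Assume $\varepsilon>0$ and $3k\le C$. Since $k>2m$, we have $n\le3k\le C$. We use two finite families of deterministic *auxiliary policies*, with all free choices made by a fixed rule.

**Spare slot.** Fix a set $S$ of $C-1$ files and an index $j\le m$. Always cache $S$. List the $m$ predicted requests of each batch. If the $j$-th is for a file outside $S$, put that file in the remaining slot. Otherwise leave the slot unchanged.

**Moving hole.** Fix sets $A\subseteq W$ with $|A|=n$ and $|W|=C+1$. Maintain a list of $q$ distinct files of $A$. Before each batch, replace every predicted file in the list by a distinct file of $A$ that is neither predicted nor listed. Policy $j\le q$ caches all of $W$ except the $j$-th listed file.

These replacements are always possible. If $r$ listed files are predicted, then at most $m-r$ of the $m$ unlisted files of $A$ are predicted.

We do not charge an auxiliary policy for its initial configuration. Call a sequence *exploitable* if, for some $t$, an auxiliary policy earns more than $M(X_t)+\delta T$ in the first $t$ batches.

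Let $X_{t,(j)}$ be the $j$-th largest entry of $X_t$. Let $L_t=mt-M(X_t)$ be the number of misses of the best static cache up to time $t$.

**Lemma 3.3.** On a sequence that is not exploitable, the following hold for every $t$:

1) $L_t\le kX_{t,(C)}+3\varepsilon T/\theta$.

2) If $L_t\ge9\varepsilon T/\theta$, then $X_{t,(C+2-n)}-X_{t,(C+1)}\ge\delta T$.

*Proof.* 1) Let $S$ contain the $C-1$ most requested files at time $t$. In one batch, the spare slots of the $m$ policies together earn at least

$$\sum_{i\notin S}\tilde x_i(x_i-D)\ge\sum_{i\notin S}\big(\min\{x_i,\tilde x_i\}-D\tilde x_i\big)\ge\sum_{i\notin S}\big(\theta x_i-|x_i-\tilde x_i|\big).$$

At least $L_t$ requests fall outside $S$. So one of these policies earns at least

$$M(X_t)-X_{t,(C)}+(\theta L_t-2\varepsilon T)/m .$$

This is at most $M(X_t)+\delta T$, and rearranging gives the claim.

2) Let $W$ contain the $C+1$ most requested files, and let $A$ contain the $n$ least requested among them. Put $a=X_{t,(C+2-n)}$ and $b=X_{t,(C+1)}$. There are $M(X_t)+b$ requests to $W$ and at most $na$ requests to $A$.

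Together, the $q$ moving-hole policies fetch at most once per predicted request to $A$, hence at most $na+\varepsilon T$ times. They miss a request to $W$ only when its file was not predicted, which gives at most $\varepsilon T$ misses in total. We also have

$$Dn/q\le(1-\theta)(1+\theta/2)\le1-\theta/2,\qquad 2\varepsilon/q\le\delta .$$

So one of them earns at least $M(X_t)+b-(1-\theta/2)a-\delta T$. As the sequence is not exploitable,

$$a-b\ge\theta a/2-2\delta T.$$

Part 1 gives $a\ge X_{t,(C)}\ge6\delta T/\theta$, and therefore $a-b\ge\delta T$. □

Part 2 says that, once there have been enough misses, all but $n$ slots are held by clear leaders. At that moment we can enlarge the noise at a cost proportional to $n$ instead of $C$. Put $\alpha=5\sigma\varepsilon/\theta+\beta$.

> **Algorithm 2.** Two-phase OFTPL with auxiliary policies
>
> With probability $1-T^{-1/4}$, run the **main branch**:
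>
> 1. Sample independent standard exponential variables $\xi_i$.
> 2. Run Algorithm 1 with $\gamma_i=\eta_1(1-\xi_i)$, where $\eta_1=\sqrt{\alpha/C}$, through the first batch $\tau$ with $L_\tau\ge9\varepsilon T/\theta$. If there is no such batch, set $\tau=K$.
> 3. Keep the counts and continue with $\gamma_i=\eta_2(1-\xi_i)$, where $\eta_2=\sqrt{(\alpha+\sigma k/(2C))/(3k)}$.
>
> Otherwise run the **experts branch**. It applies Theorem 2.1 to all policies of the form "follow an auxiliary policy for $t$ batches, then keep a fixed cache", with $0\le t\le K$.

**Theorem 3.2.** If $1/2<D<1$, $\varepsilon>0$ and $3k\le C$, then Algorithm 2 satisfies

$$R_T\le\frac m\theta\sqrt{\frac{6\sigma T}{C}}+4\sqrt{C\alpha T}+o(\sqrt T).\tag{3.4}$$

*Proof.* 1) *One phase.* Consider a phase $(t_0,t_1]$ with scale $\eta$. The noise has mean zero and is at most $\eta$, so

$$0\le\Phi-M\le C\eta\sqrt T .$$

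It also satisfies $f\le F/\eta$, so (2.2) gives $d_i\le(1-p_i)/(\eta\sqrt T)$. By convexity, $\langle p(X_t),x_t\rangle\ge\Phi(X_t)-\Phi(X_{t-1})$. Hence

$$\sum_{t_0<t\le t_1}\sum_i(1-p_i(X_t))x_{t,i}\le L_{t_1}+O(\sqrt T).$$

By Lemma 3.1, the expected reward of the phase falls short of $M(X_{t_1})-M(X_{t_0})$ by at most

$$(\Phi-M)(X_{t_0})+\frac{\sigma L_{t_1}/2+\beta T}{\eta\sqrt T}+O(1).\tag{3.5}$$

The time $\tau$ does not depend on the noise, so (3.5) applies to both phases. In particular, the main branch has regret $O(\sqrt T)$ on every sequence.

2) *The main branch on a sequence that is not exploitable.* Since $L_\tau\le9\varepsilon T/\theta+m$, the first phase contributes at most

$$(C\eta_1+\alpha/\eta_1)\sqrt T+O(1)=2\sqrt{C\alpha T}+O(1).$$

Suppose there is a second phase. Let $P$ contain the $C+2-n$ most requested files at time $\tau$. By Lemma 3.3, each leads every file outside the top $C$ by at least $\delta T$.

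The event $\max_i\xi_i<\delta\sqrt T/\eta_2$ has probability $1-o(1)$. On this event $y(X_\tau)$ contains $P$, and so

$$M(X_\tau+\sqrt T\gamma)\le M(X_\tau)+\sqrt T\Big(\sum_{i\in P}\gamma_i+n\eta_2\Big).$$

The noise is integrable and centered. Taking expectations gives

$$(\Phi-M)(X_\tau)\le3k\eta_2\sqrt T+o(\sqrt T).$$

Lemma 3.3 also gives $L_K\le kT/C+3\varepsilon T/\theta$. Up to $o(\sqrt T)$, the second phase therefore contributes at most

$$\Big(3k\eta_2+\frac{\alpha+\sigma k/(2C)}{\eta_2}\Big)\sqrt T\le k\sqrt{6\sigma T/C}+2\sqrt{C\alpha T}.$$

Thus the main branch satisfies (3.4) on these sequences.

3) *The experts branch.* There are $O(T)$ experts. Their rewards per batch lie in $[-DC,m]$, and a change of expert costs at most $DC$ more. The branch therefore earns within $O(\sqrt{T\ln T})$ of its best expert.

Static caches are experts, so its regret is always $O(\sqrt{T\ln T})$. On an exploitable sequence, one expert follows the successful auxiliary policy up to time $t$ and then keeps the best static cache $y^*$. It earns at least

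$$M(X_t)+\delta T+\langle y^*,X_K-X_t\rangle-O(1)\ge M(X_K)+\delta T-O(1).$$

4) *The mixture.* On an exploitable sequence, the regret of Algorithm 2 is at most $O(\sqrt T)-\delta T^{3/4}$, which is negative for large $T$. On any other sequence, the experts branch adds only $o(\sqrt T)$ to the bound of step 2. □

## 3.3 Lower Bounds

We construct random requests for which the predictions never justify the cost of a fetch. Let $\mathcal F_t$ be generated by the policy's randomness and everything it observes before choosing $y_t$.

**Lemma 3.4.** Let the *prices* $Z_t\in[0,D]^N$ be $\mathcal F_t$-measurable, and put

$$\mu_t=\mathbb E[x_t+Z_{t+1}-Z_t\mid\mathcal F_t].$$

Suppose a deterministic $y^\circ\in\mathcal Y$ maximizes $\langle y,\mu_t\rangle$ almost surely for every $t$. Then every policy has average regret at least $\mathbb E[M(X_K)-\langle y^\circ,X_K\rangle]-O(1)$.

*Proof.* We have

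$$\tfrac D2\|y_t-y_{t-1}\|_1\ge\langle Z_t-\tfrac D2\mathbf 1,\;y_t-y_{t-1}\rangle .$$

Summation by parts bounds the expected reward by

$$\sum_t\mathbb E\langle y_t,\mu_t\rangle+O(1)\le\sum_t\mathbb E\langle y^\circ,\mu_t\rangle+O(1)=\mathbb E\langle y^\circ,X_K\rangle+O(1).\qquad\square$$

**A contest.** Take $2s$ files, arranged in $s$ pairs. Fix an integer $h\ge1$ and a probability $a>0$ with

$$ah\Big(1-\frac1{2s}\Big)\le D.\tag{3.6}$$

Put $\rho=1-ah/D$. Let $J$ be a stationary Markov chain on these files, with transitions

$$\mathbb P(J'=j\mid J)=\rho\,\mathbf 1\{j=J\}+\frac{1-\rho}{2s}.$$

Condition (3.6) makes these probabilities nonnegative, even when $\rho<0$.

The contest is active in prescribed batches, and the chain takes one step in each of them. It contributes a prediction of $h$ requests for $J$. With probability $a$, these requests do occur. Otherwise all $h$ go to an independent uniform file of the contest.

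Define the price of file $j$ as $D$ times the probability, given $\mathcal F_t$, that $j$ is predicted in the first active batch at or after $t$. In an inactive batch, $\mu_{t,j}=0$. In an active batch, the identity $D(1-\rho)=ah$ gives

$$\mu_{t,j}=(ah+D\rho-D)\mathbf 1\{j=J\}+\frac{(1-a)h+D(1-\rho)}{2s}=\frac h{2s}.\tag{3.7}$$

So all files of a contest have the same value of $\mu_t$.

Let $\Delta$ be the difference between the counts of a pair. If $a=1$, its increments have covariance $(h^2/s)\rho^{j}$ at lag $j$. By the central limit theorem for finite Markov chains, $\Delta$ is asymptotically centered normal, with variance per active batch

$$\frac{h^2}s\cdot\frac{1+\rho}{1-\rho}=\frac{h(2D-h)}s.\tag{3.8}$$

If $h=1$ and $a=D$, the increments are independent with variance $1/s$.

Choosing the better file of a pair in hindsight gains $\frac12\mathbb E|\Delta|$ over a fixed choice. If the asymptotic total variance is $v$, this gain is at least $(1-o(1))\sqrt{v/(2\pi)}$.

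**Theorem 3.3.** For all sufficiently large $T$, $V_T(m,\varepsilon)\gtrsim\sqrt{B(m,\varepsilon)T}$.

*Proof.* We use four constructions. Files that are never requested have price zero.

1) *Exact predictions, $m\le C$.* Put $s=\lfloor\min\{1/(2\theta),C/m\}\rfloor\ge1$, omitting the first entry if $D\ge1$. Use $m$ independent contests with $a=h=1$, which satisfies (3.6). Add $C-sm$ further *pinned* files. At most $2C$ files are used.

The sequence repeats a cycle with two parts:

- $s$ batches in which all contests are active;
- $\lceil(C-sm)/m\rceil$ fixed batches that request only pinned files, each at least once.

A cycle contains at most $2C$ requests.

The price of a pinned file starts at zero, rises by $1/(2s)$ after each active batch, and returns to zero after the file is requested. It never exceeds $1/2$.

In an active batch, every used file has $\mu_{t,i}=1/(2s)$. In the other batches, pinned files have $\mu_{t,i}\ge0$ and all other files have $\mu_{t,i}=0$. So Lemma 3.4 applies to the cache $y^\circ$ holding the pinned files and one file of each pair.

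There are $sm$ pairs, and by (3.8) each accumulates variance $\sigma$ per cycle. Hence

$$V_T\ge(1-o(1))\,sm\sqrt{\frac{\sigma T}{4\pi C}}\gtrsim\sqrt{\sigma CT}\,\min\Big\{\frac m{\theta C},1\Big\},$$

again omitting the first entry if $D\ge1$.

2) *Scattered errors, $m\le C$, $D<1$, $\varepsilon>0$.* Repeat construction 1 with $s=\lfloor C/m\rfloor$, $h=1$ and $a=D$. Run it for $T'=m\lfloor K\min\{1,\varepsilon/(2\theta)\}\rfloor$ requests, and then pad.

Each contest request is independently mispredicted with probability at most $\theta$. So (2.1) fails with probability $e^{-\Omega(T)}$, and discarding these outcomes changes the average regret by $o(1)$.

There are $sm\ge C/2$ pairs, each with variance $1$ per cycle. Since $\sigma<1$,

$$V_T\gtrsim\sqrt{CT'}\gtrsim\sqrt{\sigma CT\min\{\varepsilon/\theta,1\}}.$$

3) *Exact predictions, $m>C$.* Put

$$h=\max\{1,\lfloor\min\{D,m/C\}\rfloor\},\qquad r=\min\{\lfloor m/h\rfloor-1,\ \lfloor(N-1)/2\rfloor\}.$$

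Then $h<2D$ and $r\ge C-1$. Use $r$ independent contests with $s=a=1$, active in every batch. The remaining $m-rh\ge h$ requests of each batch go to one extra file of price zero. By (3.7), Lemma 3.4 applies to the extra file together with any $C-1$ contest files.

Form $C-1$ disjoint blocks of $b=\lfloor r/(C-1)\rfloor$ pairs. We have

$$b\ge\max\Big\{1,\ \tfrac18\min\Big\{\frac m{DC},\frac NC\Big\}\Big\},$$

so $\ln(eb)\gtrsim\ell$. The benchmark can choose the best file of each block. The expected largest absolute value of $b$ independent standard normal variables is $\gtrsim\sqrt{\ln(eb)}$. By (3.8),

$$V_T\gtrsim C\sqrt{h(2D-h)\,\ell\,T/m}.$$

Since $h\ge\frac12\min\{D,m/C\}$ and $2D-h\ge\sigma/2$, we get

$$V_T\gtrsim\sqrt{\sigma CT\min\{DC\ell/m,1\}}.$$

4) *Whole batches mispredicted, $\varepsilon>0$.* In each of the first $\lfloor\varepsilon K\rfloor$ batches, send all $m$ requests to an independent uniform file among $2C$ files. Use a constant prediction, and then pad. Lemma 3.4 applies to this prefix with zero prices. Each of $C$ pairs has variance $m^2/C$ per batch, so $V_T\gtrsim\sqrt{\varepsilon mCT}$.

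Construction 4 gives the first term of (1.1). Constructions 1 and 2 give the second term when $m\le C$, and construction 3 gives it when $m>C$. □

For $D<1$, the two sides meet at the same number of files. Condition (3.6) allows about $m/\theta$ files to compete for the last slots. Lemma 3.3 shows that a much larger competition can be exploited.

## 3.4 Minimax Regret and the Choice of Batch Size

**Theorem 3.4.** Let $C\ge2$, $N\ge2C$, $m\ge1$, $D>1/2$ and $\varepsilon\in[0,1]$. For all sufficiently large multiples $T$ of $m$,

$$V_T(m,\varepsilon)\asymp\sqrt{B(m,\varepsilon)\,T}.$$

The upper bound is attained by a policy that does not know $\varepsilon$.

*Proof.* The lower bound is Theorem 3.3.

For the upper bound, first note that $C\beta\lesssim B$. This is immediate if $D\le m$. If $D>m$, the minimum in (1.1) equals $1$ and $\varepsilon D\le\sigma$.

Bounds (3.2) and (3.3) now give the second and third entries of the minimum. For the first entry, let $D<1$. If $3k>C$, that entry exceeds $1/9$ and (3.2) suffices. If $3k\le C$ and $\varepsilon>0$, we use Theorem 3.2. The case $\varepsilon=0$ follows by running the policy for a small $\varepsilon'>0$, since $B(m,\cdot)$ is continuous and $B(m,0)>0$.

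It remains to remove the knowledge of $\varepsilon$. Choose finitely many values $0=\varepsilon_0<\varepsilon_1<\dots$, ending at $1$, such that $B(m,\varepsilon_j)$ quadruples at each step, except that the last step may be smaller. Run the policy for $\varepsilon_j$ and horizon $T$ until the errors in that run exceed $\varepsilon_jT$. Then restart with $\varepsilon_{j+1}$.

Without its last batch, each run can be padded to an admissible sequence. Its regret is therefore $\lesssim\sqrt{B(m,\varepsilon_j)T}$, plus $O(1)$ for the last batch and the restart. Regret is subadditive over runs. The bounds grow geometrically, and the last run has $B(m,\varepsilon_j)\le4B(m,\varepsilon)$. □

Setting $\varepsilon=0$ gives the table in Section 1.3. For costlier fetches, the theorem identifies the best batch size.

**Corollary 3.1.** Let $D\ge1$, and compare fixed batch sizes as $T\to\infty$.

1) If $\varepsilon\ge1/C$, then $m=1$ is optimal up to an absolute constant, with regret $\asymp\sqrt{DCT}$.

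2) If $0<\varepsilon<1/C$, put $\ell_*=\ln(e+\min\{1/(\varepsilon C),N/C\})$. The optimal order is

$$\sqrt{DCT}\,(\varepsilon C\ell_*)^{1/4},\qquad\text{attained at}\qquad m\asymp D\sqrt{C\ell_*/\varepsilon}.$$

*Proof.* Put $u=m/(DC)$ and $z=\varepsilon C$. Since $\sigma\asymp D$,

$$B\asymp DC\,g(u),\qquad g(u)=zu+\min\{1,\ell/u\}.$$

At $m=1$ we have $g\asymp1$. If $z\ge1$, then $g\ge1$ for every $u$, which proves part 1.

Let $z<1$. Then $\ell_*\lesssim z^{-1/2}$. For $u<z^{-1/4}$ we have $g\ge z^{1/4}\gtrsim\sqrt{z\ell_*}$. For $u\ge z^{-1/4}$ we have $\ell\gtrsim\ell_*$, so

$$g\gtrsim\min\{1,\ zu+\ell_*/u\}\gtrsim\sqrt{z\ell_*}.$$

At $u\asymp\sqrt{\ell_*/z}$ we have $\ell\lesssim\ell_*$, and this order is attained. □

# Chapter 4. Conclusions

We determined the order of the minimax regret for caching with batches, predictions and switching costs. Batches no longer than the cache size never improve that order, and when a fetch is cheaper than a miss they can make it much worse. Longer batches help only with very accurate predictions. For $D\ge1$, the error rate must be well below $1/C$.

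The results concern expected regret against an oblivious adversary, for horizons that are large compared with the other parameters. Algorithm 2 relies on this criterion, because it offsets typical losses with a rare large gain. We leave open whether its rate can hold with high probability, how the regret behaves at short horizons, and the exact leading constants.
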